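\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pipe}{\beta^{\mathrm{pipe}}}
\allowdisplaybreaks

\title{\bf How Stable Can Fair Pre-Processing Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Vishnoi used regularization to give fair classifiers a dimension-free
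uniform stability guarantee, of order $1/(\epsilon N)$ for $N$ samples and an
accuracy loss of $\epsilon$. They left open the stability of methods that obtain
fairness by pre-processing the data. We answer this question for data repair,
where features in $\R^d$ are moved as little as possible so that all groups have
the same distribution. With $n$ samples per group and squared distortion within
$\epsilon$ of the minimum, the best uniform stability of any algorithm is
$\Theta(\min\{1,\epsilon^{-d/2}/n\})$ for every fixed $d\ge3$. It is
$\Theta(\min\{1,1/(\epsilon n)\})$ for $d=1$, and the same up to logarithms for
$d=2$. The lower bound persists if parity is relaxed to the $80\%$ rule and the
distortion is allowed to exceed the minimum by any constant factor. Regularizing
the classifier that follows the repair does not remove the obstacle: even with a
linear SVM and constant $\epsilon$, stability requires exponentially many samples
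in $d$. Our matching algorithm achieves exact parity for any number of groups and
makes no regularity assumption on the data. In contrast, entropic optimal transport
needs $e^{\Omega(1/\epsilon)}$ samples to be uniformly stable, already on the line.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The behavior of a fair classifier can vary noticeably with the sample on which it
was trained~\cite{friedler}. To control this variation, Huang and
Vishnoi~\cite{HV} brought \emph{uniform stability}~\cite{BE} to fair
classification. This property asks that replacing one training sample should barely
change the loss of any individual. They add a term $\lambda\|f\|_k^2$ to empirical
risk minimization under a convex fairness constraint, and obtain uniform stability
$\sigma^2\kappa^2/(\lambda N)$ for a $\sigma$-Lipschitz loss and a kernel bounded
by $\kappa^2$.\footnote{Their proof compares two minimizers over one feasible set,
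so we quote the bound for a constraint that is not affected by the replacement.
None of our proofs uses it.} Against comparators of bounded norm, the added term
costs $O(\lambda)$ in accuracy. Thus an accuracy loss of $\epsilon$ buys stability
$O(1/(\epsilon N))$ in every dimension.

In their concluding section, they propose studying the stability of methods that
pre-process the data or adjust the output of a given classifier. A standard method
of this kind is \emph{data repair}~\cite{feldman,gordaliza}. It moves each feature
vector, possibly at random, so that the groups become identically distributed.
Every classifier applied afterwards then satisfies statistical parity. Since the
later task is unknown, the quality of a repair is measured by how little it moves
the data, and the best repair transports the groups to their Wasserstein barycenter.
Applied to a real-valued score, the same operation is a standard post-processing
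method~\cite{chzhen}.

A repair is itself learned from data. An individual's repaired features, and all
decisions based on them, may therefore depend on a single record of someone else.
We ask whether the guarantee of~\cite{HV} can be extended to repair and, if not,
what the best possible guarantee is.

\subsection{Our contributions}

Suppose that features lie in the unit ball of $\R^d$, that every group has at least
$n$ samples, and that moving $x$ to $u$ costs $\|x-u\|^q$ with $q\in[1,2]$. We show
that, among exactly fair repairs whose distortion is within $\epsilon$ of the
minimum, the optimal uniform stability is
\[
\Theta\Big(\min\Big\{1,\ \frac{\epsilon^{-\max\{1,\,d/q\}}}{n}\Big\}\Big)
\qquad\text{whenever } d\ne q .
\]
When $d=q$, our bounds differ by a factor $\log^3(1/\epsilon)$. For squared
distortion, then, the rate of~\cite{HV} extends to the repair of one feature, and
up to logarithms to two features, but to no larger number.

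The lower bound (Theorem~\ref{thm:lower}) applies to all algorithms. It continues to
hold for any fixed positive statistical rate and any fixed approximation factor. We
also prove lower bounds for the pipeline that first repairs the data and then runs
the regularized learner of~\cite{HV} (Theorem~\ref{thm:pipe}). For a linear SVM and
an absolute constant $\epsilon$, its uniform stability is at least $1/4$ unless
$n>3^{d-1}$.

The upper bound (Theorem~\ref{thm:upper}) is the harder direction. Parity must hold
exactly, while stability must hold at every point, including points near which there
are no data. Our algorithm draws the Lagrange multipliers of the parity constraints
from a Gibbs distribution with one temperature per spatial scale. Integration by
parts then bounds the remaining violation of each constraint by a quantity that is
itself stable. A stopped random walk uses these quantities to remove the violations.
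We make no claim about running time.

\subsection{Other related work}

Repair by transport was introduced in~\cite{feldman} and developed in several
dimensions in~\cite{gordaliza}. Randomized pre-processing also appears
in~\cite{calmon}. Trade-offs between stability and accuracy have been studied for
prediction~\cite{DwF,DaF} and estimation~\cite{CLB}. We are not aware of earlier
bounds on the best achievable uniform stability of repair.

The closest results concern particular regularizations of optimal transport. For
entropic regularization of strength $\tau$ and costs bounded by $D$, Luise et
al.~\cite{luise} show that the potentials are $2\tau e^{3D/\tau}$-Lipschitz from
total variation to the supremum norm. This gives uniform stability with an
exponential constant, and Remark~\ref{rem:sinkhorn} shows that the exponential is
unavoidable for that method. Divol, Niles-Weed and Pooladian~\cite{divol} obtain the
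sharp polynomial constant for entropic maps under Wasserstein perturbations. Their
bound is in $L^2$ of the source measure, so it concerns an average individual.
Gonz\'alez-Sanz and Nutz~\cite{GN} prove local supremum-norm bounds for quadratic
regularization under assumptions on the marginals. Our upper bound is polynomial in
$1/\epsilon$, holds at every point, and allows arbitrary data.

Differentially private algorithms are known for measures~\cite{BSV}, smooth transport
maps~\cite{lalanne}, barycenters~\cite{gu} and fair post-processing~\cite{xian}.
They address a stronger requirement than stability, and do not provide a repair that
equalizes the actual empirical distributions exactly.

We borrow several techniques. Gibbs distributions with one temperature per level were
studied by Asadi and Abbe~\cite{AA}, and our density-ratio estimate is a multilevel
form of the one for the exponential mechanism~\cite{MT}. Matching mass locally and
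passing the surplus to a coarser grid is a classical way to bound transport costs;
see~\cite{WB}. The use of mean-preserving moves toward a common measure is related to
the duality in~\cite{BB}. The lower bounds average over a hypercube of instances, as
in Assouad's method.

\section{Our Model}

\subsection{Preliminaries}

Let $\calX$ be the closed Euclidean unit ball of $\R^d$. A sample is a triple
$s=(x,z,y)$ with features $x\in\calX$, group $z\in[p]$ for some $p\ge2$, and label
$y\in\{-1,1\}$. Let $\calS_n$ be the family of training sets
$S=(s_1,\dots,s_N)$, of any size $N$, in which every group has at least $n$ samples.
Two training sets are \emph{neighbors} if one is obtained from the other by replacing
one sample. We write $\mu_z^S$ for the empirical distribution of the features in
group $z$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute
value, and $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

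A \emph{repair} is a tuple $K=(K_z)_{z\in[p]}$ of Markov kernels on $\calX$. An
individual $(x,z)$, whether in the training set or not, receives new features drawn
from $K_z(x,\cdot)$. For $\gamma\in(0,1]$, the repair is \emph{$\gamma$-fair on $S$}
if
\[
\mu_z^SK_z(E)\ \ge\ \gamma\cdot\mu^S_{z'}K_{z'}(E)
\qquad\text{for all Borel sets $E$ and all } z,z'\in[p].
\]
Equivalently, every classifier of the repaired features has statistical rate at least
$\gamma$ on $S$. The value $\gamma=0.8$ is the $80\%$ rule, and $\gamma=1$ is exact
parity. A \emph{repair algorithm} assigns a repair $K^S$ to each $S\in\calS_n$. It may
use the labels, and any internal randomness is averaged into $K^S$.

\subsection{Stability measure}

\begin{definition}[\textbf{Uniform stability of repair}]\label{def:stab}
The uniform stability of a repair algorithm is
\[
\beta_n=\sup_{S,S'}\ \sup_{x\in\calX,\,z\in[p]}
\TV\big(K^S_z(x,\cdot),K^{S'}_z(x,\cdot)\big),
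\]
where $S,S'$ range over neighbors in $\calS_n$.
\end{definition}

This is the notion of~\cite{BE,HV} for the prediction error. Indeed, fix a classifier
and apply it to the repaired features. Its expected error on any individual changes by
at most $\beta_n$ between neighbors, and $\beta_n$ is the smallest number for which
this holds for all classifiers.

\subsection{The stable and fair repair problem}

Fix an exponent $q\in[1,2]$ and positive group weights $w_1,\dots,w_p$ with sum $1$.
The ideal repair solves the following program, whose value we denote by $\OPT(S)$.

\begin{tcolorbox}
\begin{equation}\tag{Repair}\label{eq:repair}
\begin{split}
&\inf_K\ \cost_S(K):=\sum_{z\in[p]}w_z\iint\|x-u\|^q\,K_z(x,du)\,\mu^S_z(dx)\\
&\text{s.t. $K$ is $1$-fair on $S$.}
\end{split}
\end{equation}
\end{tcolorbox}

\begin{definition}[\textbf{Approximate repair}]
A repair algorithm is \emph{$(\gamma,C,\epsilon)$-approximate} if, for all
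$S\in\calS_n$, the repair $K^S$ is $\gamma$-fair on $S$ and
$\cost_S(K^S)\le C\cdot\OPT(S)+\epsilon$. It is \emph{$\epsilon$-optimal} if it is
$(1,1,\epsilon)$-approximate.
\end{definition}

We also study what happens when the learner of~\cite{HV} is trained on the repaired
data. Let $\calF$ be a reproducing kernel Hilbert space on $\calX$ with a measurable
kernel $k$ such that $k(x,x)\le\kappa^2$. Then $|f(x)|\le\kappa\|f\|_k$ for all
$f\in\calF$. Let the loss $L(\cdot,y)$ be convex and $\sigma$-Lipschitz, let
$\lambda>0$, and let $g_S$ be the minimizer of the following program.

\begin{tcolorbox}
\begin{equation}\tag{Repair-Learn}\label{eq:learn}
\min_{f\in\calF}\ \frac1N\sum_{i\in[N]}\int L(f(u),y_i)\,K^S_{z_i}(x_i,du)
+\lambda\|f\|_k^2 .
\end{equation}
\end{tcolorbox}

\noindent
No parity constraint is needed here, since after an exact repair every $f$ satisfies
parity. The loss of this \emph{pipeline} on $s=(x,z,y)$ is
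$\calL_S(s)=\int L(g_S(u),y)\,K^S_z(x,du)$. Its uniform stability $\pipe_n$ is the
supremum of $|\calL_S(s)-\calL_{S'}(s)|$ over all $s$ and all neighbors in $\calS_n$.

\section{Theoretical Results}

\subsection{Main theorems for Program~\eqref{eq:repair}}

Throughout, let $\Phi(\epsilon)=\epsilon^{-\max\{1,\,d/q\}}$.

\begin{theorem}[\textbf{Lower bound for all repair algorithms}]\label{thm:lower}
Fix $d,p,q,w$, a rate $\gamma\in(0,1]$ and a factor $C\ge1$. There are
$c,\epsilon_0,n_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $n\ge n_0$,
every $(\gamma,C,\epsilon)$-approximate repair algorithm has
\[
\beta_n\ \ge\ c\cdot\min\{1,\ \Phi(\epsilon)/n\}.
\]
\end{theorem}

\begin{theorem}[\textbf{A matching algorithm}]\label{thm:upper}
Fix $d,p,q$ with $d\ne q$. There is a constant $C_0$ such that, for all $w$ and
$0<\epsilon\le1/2$, some $\epsilon$-optimal repair algorithm on $\calS_1$ satisfies
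\[
\sup_{x,z}\TV\big(K^S_z(x,\cdot),K^{S'}_z(x,\cdot)\big)
\ \le\ C_0\,\Phi(\epsilon)\sum_{z\in[p]}\|\mu^S_z-\mu^{S'}_z\|_1
\]
for all $S,S'\in\calS_1$. In particular, $\beta_n\le4C_0\Phi(\epsilon)/n$ for all $n$.
If $d=q$, the same holds with an additional factor $\log^3(1/\epsilon)$.
\end{theorem}

Since always $\beta_n\le1$, the two theorems determine the optimal stability up to a
constant when $d\ne q$. In that case they also show that relaxing exact parity to the
$80\%$ rule improves it by at most a constant factor.

\begin{remark}\label{rem:sinkhorn}
The most direct way to imitate~\cite{HV} is to add a strongly convex term to the
transport problem, and the usual choice is entropy. This is exponentially worse than
Theorem~\ref{thm:upper}. Let $d=1$, $p=q=2$, $w=(\frac12,\frac12)$ and
$\epsilon\le1/4$. If the entropic repair is $\epsilon$-optimal, then
$\beta_n\ge1/6$ for every even $n$ with $4\le n\le e^{1/(4\epsilon)}$.
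Appendix~\ref{app:sinkhorn} gives the definition and the calculation.
\end{remark}

\subsection{Stability of Program~\eqref{eq:learn}}

Definition~\ref{def:stab} takes the worst classifier, so one might hope that a
regularized classifier hides the instability of the repair. The next theorem rules
this out. Its proof is in Appendix~\ref{app:pipe}.

\begin{theorem}[\textbf{Lower bounds for the pipeline}]\label{thm:pipe}
Let $d\ge2$, $p=q=2$, $w=(\frac12,\frac12)$, $0<\epsilon\le2^{-14}$ and
$0<\lambda\le2^{-7}$. Let $L(t,y)=(1-yt)_+$. For every $n\ge1$ and every
$\epsilon$-optimal repair algorithm, the following hold.
\begin{enumerate}
\item For the linear kernel,
$\pipe_n\ge\frac14\min\{1,\ (1600\,\epsilon)^{-(d-1)/2}/n\}$.
In particular, $\pipe_n\ge1/4$ whenever $n\le3^{d-1}$.
\item For a certain kernel of rank two with $\kappa=1$, depending only on $d$ and
$\epsilon$, we have $\pipe_n\ge\frac14\min\{1,\ (2^{18}d\,\epsilon)^{-d/2}/n\}$.
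\end{enumerate}
\end{theorem}

\begin{corollary}[\textbf{Optimal stability of the pipeline}]
Every repair algorithm satisfies
\[
\pipe_n\le\frac{\sigma^2\kappa^2}{\lambda}\Big(2\beta_n+\frac1n\Big).
\]
Consequently, in the setting of Theorem~\ref{thm:pipe} with $d\ge3$ and $\lambda$
fixed, the best bound on $\pipe_n$ that an $\epsilon$-optimal repair algorithm can
guarantee for all kernels with $\kappa\le1$ is
$\Theta(\min\{1,\epsilon^{-d/2}/n\})$.
\end{corollary}

\begin{proof}
We follow the argument of~\cite{BE}. Let $S,S'$ be neighbors, and put $g=g_S$ and
$g'=g_{S'}$. The two distributions of a repaired, labeled training sample are within
$\beta_n+1/n$ in total variation. At any $f$, the objective for $S$ exceeds its
minimum by at least $\lambda\|f-g\|_k^2$, and likewise for $S'$. Adding these
inequalities at $f=g'$ and $f=g$ gives
\[
2\lambda\|g-g'\|_k^2\le2(\beta_n+1/n)\,\sigma\kappa\|g-g'\|_k .
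\]
Taking $f=0$ instead gives $2\lambda\|g\|_k^2\le\sigma\kappa\|g\|_k$. The function
$u\mapsto L(g(u),y)$ varies by at most $2\sigma\kappa\|g\|_k$, so
\[
|\calL_S(s)-\calL_{S'}(s)|
\le\sigma\kappa\|g-g'\|_k+2\sigma\kappa\|g\|_k\,\beta_n
\le\frac{\sigma^2\kappa^2}{\lambda}\Big(2\beta_n+\frac1n\Big).
\]
The last assertion follows from Theorem~\ref{thm:upper} and part~2 of
Theorem~\ref{thm:pipe}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We place all groups on a grid and then remove group $2$ from one site. The repair must
refill this hole or evacuate group $1$ from it. A single hole is harmless, because the
whole population can contribute a little mass to it. We therefore create holes at a
small constant fraction of the sites. Filling them all from far away is too expensive,
so a typical hole must be handled by a bounded number of nearby sites. The kernels at
those sites must then change by a constant.

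Define the constants
\[
\Lambda=\frac{5C}{\min_zw_z},\qquad\alpha=\frac{\gamma}{24\Lambda},\qquad
R=\Big\lceil\frac{4\Lambda}{\gamma}\Big\rceil .
\]

\begin{lemma}\label{lem:holes}
Let $W\ge R$ and $m\ge1$ be integers, and put $r=1/(4W\sqrt d)$ and $M=(2W)^d/2$.
Suppose that
\begin{equation}\label{eq:cond}
2Mm\le n\qquad\text{and}\qquad\epsilon\le\alpha Mr^q\,m/n .
\end{equation}
Then every $(\gamma,C,\epsilon)$-approximate algorithm has
$\beta_n\ge\gamma/(6(R+2)^dm)$.
\end{lemma}

\begin{proof}
Call the $2M$ points of $2r\cdot\{0,\dots,2W-1\}^d\subset\calX$ \emph{sites}. Split
them into pairs $(x_j,x_j')$, $j\in[M]$, with $\|x_j-x'_j\|=2r$. The open balls $E_j$
of radius $r$ around the $x_j$ are disjoint. The point $-e_1$ is at distance at least
$1>(R+1)r$ from every site.

In the training set $S_\emptyset$, each group has $m$ samples at every site and
$n-2Mm$ samples at $-e_1$. All labels are $1$. For $I\subseteq[M]$, obtain $S_I$ by
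moving the $m$ samples of group $2$ from $x_j$ to $x'_j$, for each $j\in I$. Write
$\mu^I_z$ and $K^I_z$ for the corresponding distributions and kernels. Moving this
mass back shows that $\OPT(S_I)\le4|I|r^qm/n$.

Let $I$ contain each index independently with probability $\alpha$.
By~\eqref{eq:cond}, the expected cost of $K^I$ is at most $5C\alpha Mr^qm/n$. Hence,
within any one group, the expected $q$-th power of the displacement is at most
$\Lambda\alpha Mr^qm/n$. Define
\[
u_j(I)=1-K^I_1(x_j,E_j),\qquad
v_j(I)=\frac nm\sum_{x\ne x_j}\mu_2^I(x)\,K^I_2(x,E_j),
\]
and let $v^{\rm far}_j(I)$ be the part of $v_j(I)$ that comes from points with
$\|x-x_j\|>(R+1)r$. The moves counted by $u_j$ and $v_j$ have length at least $r$.
Those counted by $v_j^{\rm far}$ have length at least $Rr$. Markov's inequality gives
\[
\E\sum_ju_j(I)\le\Lambda\alpha M,\qquad
\E\sum_jv_j(I)\le\Lambda\alpha M,\qquad
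\E\sum_jv^{\rm far}_j(I)\le\Lambda\alpha M/R .
\]
Now choose $j\in[M]$ uniformly and independently of $I$. Put $I^-=I\setminus\{j\}$ and
$I^+=I\cup\{j\}$. For fixed $j$, these are distributed as $I$ conditioned on events of
probability $1-\alpha\ge1/2$ and $\alpha$, respectively. Therefore
\begin{equation}\label{eq:three}
\E\,u_j(I^-)\le2\Lambda\alpha,\qquad
\E\,v_j(I^-)\le2\Lambda\alpha,\qquad
\E\,v^{\rm far}_j(I^+)\le\Lambda/R .
\end{equation}

The sets $S_{I^-}$ and $S_{I^+}$ are joined by $m$ replacements within $\calS_n$, so
their kernels are within $m\beta_n$ in total variation at every point. For group $1$
this gives
\[
\tfrac nm\,\mu_1^{I^+}K_1^{I^+}(E_j)\ \ge\ 1-u_j(I^-)-m\beta_n .
\]
For group $2$, we have $\mu_2^{I^+}(x_j)=0$ and $\mu_2^{I^+}\le2\mu_2^{I^-}$. At most
$(R+2)^d$ sites lie within distance $(R+1)r$ of $x_j$, and each has mass at most
$2m/n$. Thus
\[
\tfrac nm\,\mu_2^{I^+}K_2^{I^+}(E_j)\ \le\
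2v_j(I^-)+2(R+2)^dm\beta_n+v_j^{\rm far}(I^+).
\]
Apply $\gamma$-fairness on $S_{I^+}$ to the set $E_j$ and take expectations.
By~\eqref{eq:three} and $\gamma\le1$,
\[
\gamma\ \le\ 6\Lambda\alpha+\Lambda/R+3(R+2)^dm\beta_n
\ \le\ \gamma/2+3(R+2)^dm\beta_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:holes} twice. First take $W=R$, so that $M$ and $r$ are
constants, and take $m=\lceil\epsilon n/(\alpha Mr^q)\rceil$. Then~\eqref{eq:cond}
holds for small $\epsilon_0$ and large $n_0$. We obtain
$\beta_n=\Omega(\min\{1,1/(\epsilon n)\})$.

Next let $W$ be the largest integer with $(2W)^d\le n$ and
$\epsilon\le\frac\alpha4(4W\sqrt d)^{-q}$. For small $\epsilon_0$ and large $n_0$, we
have $W\ge R$ and $W=\Omega(\min\{n^{1/d},\epsilon^{-1/q}\})$. Take
$m=\lfloor n/(2W)^d\rfloor$. Then $1/4\le Mm/n\le1/2$, so~\eqref{eq:cond} holds. Since
$1/m\ge(2W)^d/n$, we obtain $\beta_n=\Omega(\min\{1,\epsilon^{-d/q}/n\})$.
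\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We construct a repair with outputs in the cube $[-1,1]^d$. This suffices, because
projecting the output onto $\calX$ preserves parity and increases neither the cost nor
total variation distances. The repair has two stages. The first sends a point to a fine
grid and is nearly fair. The second moves it through coarser and coarser grids until
it stops, and makes parity exact. We omit $S$ from the notation and use primes for the
objects built from $S'$. Put $\delta=\sum_z\|\mu_z-\mu_z'\|_1$.

\subsection{Grids and parameters}

For $\ell\ge0$, let
\[
r_\ell=2^{1-\ell},\qquad V_\ell=\{-1,-1+r_\ell,\dots,1\}^d,\qquad
\rho_\ell=(\sqrt d\,r_\ell)^q .
\]
Let $J$ be the least integer with $\rho_J\le\epsilon/2$, so that
$2^J=\Theta(\epsilon^{-1/q})$. Levels $\ell$ range over $0,\dots,J$. If $\zeta$ is a
mean-zero random vector with coordinates in $[-r_\ell,r_\ell]$, then Jensen's
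inequality and $q\le2$ give, for all $v\in\R^d$,
\begin{equation}\label{eq:round}
\E\|v+\zeta\|^q\le(\|v\|^2+dr_\ell^2)^{q/2}\le\|v\|^q+\rho_\ell .
\end{equation}

For $\ell\ge1$, let $P_\ell$ be the stochastic matrix from $V_\ell$ to $V_{\ell-1}$
that adds $\pm r_\ell$, with independent fair signs, to every coordinate that is not
on the coarser grid. Let $P_0$ send all of $V_0$ to the origin. For any $x\in\calX$, a
step of $P_\ell$ increases the expected $q$-th power of the distance to $x$ by at most
$\rho_\ell$. For $\ell\ge1$ this is~\eqref{eq:round}, and for $\ell=0$ it holds because
$\|x\|^q\le1\le\rho_0$. Let $H_\ell=P_JP_{J-1}\cdots P_{\ell+1}$, with $H_J$ the
identity. We treat measures as row vectors.

Finally, set
\[
\omega_\ell=\begin{cases}2^{(J-\ell)(d-q)/4}&\text{if }d>q,\\
2^{\ell(q-d)/4}&\text{if }d\le q,\end{cases}\qquad
\Gamma=\sum_\ell\frac1{\omega_\ell},\qquad
B_\ell=4\omega_\ell\rho_\ell,\qquad
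T_\ell=\frac{\epsilon}{4p\,\Gamma\omega_\ell|V_\ell|}.
\]
The number $B_\ell$ will be the size of the multipliers at level $\ell$, and $T_\ell$
their temperature. We have $\omega_\ell\ge1$, $\Gamma\ge1$ and
$B_{\ell+1}\le2^{-3/4}B_\ell$. Hence
\begin{equation}\label{eq:par}
\sum_{j\ge\ell}B_j\le3B_\ell,\qquad\text{and also}\qquad
2p\sum_\ell T_\ell|V_\ell|=\frac\epsilon2 .
\end{equation}

\subsection{First stage: random multipliers}

For a tuple $G=(G_z)$ of kernels from $\calX$ to $V_J$, define the \emph{imbalance} of
group $z$ at level $\ell$ by
\[
D_{\ell,z}(G)=\Big(\mu_zG_z-\frac1p\sum_{z'}\mu_{z'}G_{z'}\Big)H_\ell .
\]
This is a vector indexed by $V_\ell$ whose entries sum to zero. For an index
$i=(\ell,z,v)$ with $v\in V_\ell$, write $D_i(G)$ for its entry at $v$. In a formula
involving $i$, the letter $\ell$ denotes the level of $i$.

Introduce a multiplier $\theta_i\in(-1,1)$ for each index. The Lagrangian is
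\begin{equation}\label{eq:lag}
\cost(G)+\sum_iB_\ell\theta_iD_i(G)
=\sum_z\int\sum_{u\in V_J}G_z(x,u)\big[w_z\|x-u\|^q+\psi^\theta_z(u)\big]\mu_z(dx),
\end{equation}
where
\[
\psi^\theta_z(u)=\sum_\ell B_\ell\sum_{v\in V_\ell}H_\ell(u,v)
\Big(\theta_{\ell,z,v}-\frac1p\sum_{z'}\theta_{\ell,z',v}\Big).
\]
Let $\phi_z^\theta(x)$ be the minimum over $u$ of the bracket in~\eqref{eq:lag}. Let
$G^\theta_z$ send $x$ to the lexicographically first minimizer. \emph{Neither
$\phi^\theta$ nor $G^\theta$ depends on the training set.} The minimum
of~\eqref{eq:lag} over $G$ is attained at $G^\theta$ and equals
\[
F(\theta)=\sum_z\int\phi^\theta_z\,d\mu_z .
\]
The function $F$ is a minimum of finitely many affine functions, and
\begin{equation}\label{eq:F}
\partial_iF(\theta)=B_\ell D_i(G^\theta)\ \text{ for almost all }\theta,
\qquad F(\theta)\le\OPT+\epsilon/2\ \text{ for all }\theta .
\end{equation}
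To see the inequality, follow any $1$-fair repair by unbiased coordinatewise rounding
to $V_J$. The result has zero imbalance, and by~\eqref{eq:round} the rounding costs at
most $\rho_J$.

Let $\theta_\ell$ be the block of multipliers at level $\ell$. Let
$\pi_\ell(\theta_\ell)=\prod_{z,v}(1-|\theta_{\ell,z,v}|)$, which is a probability
density. Define $F_J=F$ and, for $\ell=J,\dots,0$,
\begin{equation}\label{eq:rec}
F_{\ell-1}(\theta_{<\ell})=T_\ell\log\int
e^{F_\ell(\theta_{\le\ell})/T_\ell}\,\pi_\ell(\theta_\ell)\,d\theta_\ell .
\end{equation}
Draw $\theta_0,\dots,\theta_J$ in this order, giving $\theta_\ell$ the conditional
density $\pi_\ell\,e^{(F_\ell-F_{\ell-1})/T_\ell}$. The first stage of the repair is
the averaged kernel
\[
G=\E_\theta\,G^\theta .
\]
From now on, $D_i$ and $D_{\ell,z}$ refer to this $G$.

\begin{lemma}[\textbf{The multipliers are stable}]\label{lem:ratio}
The ratio of the densities of $\theta$ under $S$ and $S'$ lies in
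$[e^{-\eta},e^\eta]$, where $\eta=12\,\delta\sum_\ell B_\ell/T_\ell$.
\end{lemma}

\begin{proof}
Fix $\ell$ and let $\Delta=F-F'=\sum_z\int\phi_z^\theta\,d(\mu_z-\mu'_z)$.
By~\eqref{eq:par}, setting the blocks $\theta_\ell,\dots,\theta_J$ to zero changes
$\psi_z^\theta$, and hence $\phi^\theta_z$, by at most $6B_\ell$ at every point. So
\[
|\Delta(\theta)-\Delta(\theta_{<\ell},0)|\le6B_\ell\delta .
\]
At each of the levels $J,\dots,\ell$, the operation~\eqref{eq:rec} is monotone and
commutes with adding a function of $\theta_{<\ell}$. Thus both $F_\ell-F'_\ell$ and
$F_{\ell-1}-F'_{\ell-1}$ are within $6B_\ell\delta$ of $\Delta(\theta_{<\ell},0)$. The
logarithms of the two conditional densities of $\theta_\ell$ therefore differ by at
most $12B_\ell\delta/T_\ell$. Sum over $\ell$.
\end{proof}

Let $\chi(t)=\operatorname{sign}(t)/(1-|t|)$, the negative logarithmic derivative of
$1-|t|$. For $t\ne0$ we have $|\chi(t)|=1+t\chi(t)\ge1$. Define the \emph{budget} of a
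node $v\in V_\ell$ by
\begin{equation}\label{eq:b}
b_\ell(v)=\frac{2T_\ell}{B_\ell}\sum_z\E\,|\chi(\theta_{\ell,z,v})|
\ \ge\ \frac{T_\ell}{B_\ell}.
\end{equation}
It is finite because the density of $\theta$ is at most a constant times
$\prod_\ell\pi_\ell$. The next lemma says that the budgets dominate the imbalances, and
that the first stage saves enough cost to pay for them.

\begin{lemma}[\textbf{Imbalance and cost}]\label{lem:parts}
For each $i=(\ell,z,v)$ we have $D_i=(T_\ell/B_\ell)\,\E\chi(\theta_i)$, and hence
$|D_i|\le b_\ell(v)/2$. Moreover,
\[
\cost(G)+\sum_\ell2\omega_\ell\rho_\ell\|b_\ell\|_1\ \le\ \OPT+\epsilon .
\]
\end{lemma}

\begin{proof}
All the functions $F_j$ are Lipschitz, so we may differentiate~\eqref{eq:rec} under the
integral almost everywhere. For $j>\ell$ this gives
$\partial_iF_{j-1}=\E[\partial_iF_j\mid\theta_{<j}]$. Hence
$\partial_iF_\ell=\E[\partial_iF\mid\theta_{\le\ell}]$ almost surely. The conditional
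density of $\theta_\ell$ vanishes at $\theta_i=\pm1$, and its logarithmic derivative in
$\theta_i$ is $\partial_iF_\ell/T_\ell-\chi(\theta_i)$. Integrating by parts against
the functions $1$ and $\theta_i$ yields
\[
\E\,\partial_iF=T_\ell\,\E\chi(\theta_i),\qquad
\E[\theta_i\,\partial_iF]=T_\ell\big(\E[\theta_i\chi(\theta_i)]-1\big)
=T_\ell\big(\E|\chi(\theta_i)|-2\big).
\]
Imbalance and cost are linear in the kernel. So the first identity and~\eqref{eq:F}
give the formula for $D_i$. The second identity gives
\begin{align*}
\cost(G)&=\E\Big[F-\sum_i\theta_i\,\partial_iF\Big]
&&\text{(by \eqref{eq:lag} and \eqref{eq:F})}\\
&\le\OPT+\frac\epsilon2+2p\sum_\ell T_\ell|V_\ell|
-\sum_\ell\frac{B_\ell}2\|b_\ell\|_1
&&\text{(by \eqref{eq:F} and \eqref{eq:b})}\\
&=\OPT+\epsilon-\sum_\ell2\omega_\ell\rho_\ell\|b_\ell\|_1
&&\text{(by \eqref{eq:par}).}\qedhere
\end{align*}
\end{proof}

\subsection{Second stage: exact parity}

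Each node will keep the same mass from every group and pass the rest to the next
coarser grid. For $A\ge0$ and $b>0$, define
\[
t_\ell(A,b)=A-\frac{(A-b)_+^2}{(A-b)_++\omega_\ell b}.
\]
This will be the mass that a node with budget $b$ passes on when mass $A$ arrives, both
averaged over the groups. The derivative of $y\mapsto y^2/(y+\omega_\ell b)$ lies in
$[0,1]$ for $y\ge0$. It follows that $t_\ell$ is nondecreasing in both arguments and
$1$-Lipschitz in $A$. It is also homogeneous of degree one. For $A\le b$ it equals $A$,
and for $A=b+y>b$ it equals $b+y\omega_\ell b/(y+\omega_\ell b)$. Thus
\begin{equation}\label{eq:t}
0\le t_\ell(A,b)\le2\omega_\ell b .
\end{equation}
Applying $t_\ell$ entrywise, define vectors $A_\ell$ on $V_\ell$ by
\[
A_J=\frac1p\sum_z\mu_zG_z,\qquad A_{\ell-1}=t_\ell(A_\ell,b_\ell)\,P_\ell
\quad(1\le\ell\le J).
\]
For $a\ge1$ and $|\xi|\le1/2$, let
\[
h_\ell(a,\xi)=\frac{(a-1)^2}{(a-1+\omega_\ell)(a+\xi)}\in[0,1].
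\]
For $i=(\ell,z,v)$, put $a_i=\max\{1,A_\ell(v)/b_\ell(v)\}$ and $\xi_i=D_i/b_\ell(v)$.
Lemma~\ref{lem:parts} ensures that $|\xi_i|\le1/2$.

\begin{tcolorbox}
\textbf{The repair $K_z(x,\cdot)$.} Draw $v\in V_J$ from $G_z(x,\cdot)$. For
$\ell=J,\dots,0$, do the following with $i=(\ell,z,v)$. With probability
$h_\ell(a_i,\xi_i)$, stop and output $v$. Otherwise, replace $v$ by a draw from
$P_\ell(v,\cdot)$. If the walk never stops, output its final position, the origin.
\end{tcolorbox}

\begin{lemma}[\textbf{Fairness and distortion}]\label{lem:fair}
The repair $K$ is $1$-fair on $S$, and $\cost(K)\le\OPT+\epsilon$.
\end{lemma}

\begin{proof}
Start the walk from $x\sim\mu_z$. We claim that the mass arriving at level $\ell$ is
$A_\ell+D_{\ell,z}$. This holds at level $J$ by definition. Suppose it holds at level
$\ell$, fix a node $v$, and abbreviate $A=A_\ell(v)$ and $b=b_\ell(v)$. The mass that
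stops at $v$ is
\[
(A+D_i)\,h_\ell(a_i,\xi_i)=\frac{(A-b)_+^2}{(A-b)_++\omega_\ell b}=A-t_\ell(A,b).
\]
The mass that continues is therefore $t_\ell(A_\ell,b_\ell)+D_{\ell,z}$. For
$\ell\ge1$, applying $P_\ell$ turns it into $A_{\ell-1}+D_{\ell-1,z}$, which proves the
claim.

None of the stopped masses depends on $z$, and all remaining mass goes to the origin.
So $K$ is $1$-fair. The entries of $D_{\ell,z}$ sum to zero, so by~\eqref{eq:t} the walk
takes the step $P_\ell$ with probability at most $2\omega_\ell\|b_\ell\|_1$ in each
group. That step adds at most $\rho_\ell$ to the conditional expected cost. The bound on
$\cost(K)$ now follows from Lemma~\ref{lem:parts}.
\end{proof}

It remains to compare the walks for $S$ and $S'$. Bounding the change in each stopping
probability by $O(\eta)$ would lose a factor of $J$. The shape of $h_\ell$ avoids this
loss, since the change can mostly be charged to the stopping probability itself.

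\begin{lemma}[\textbf{Stability}]\label{lem:stab}
For all $x$ and $z$, we have
$\TV(K_z(x,\cdot),K_z'(x,\cdot))\le53\,\Gamma\eta$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1/13$. Both $G_z(x,u)$ and $b_\ell(v)$ are expectations of
nonnegative functions of $\theta$ that do not depend on the training set. By
Lemma~\ref{lem:ratio}, each changes by a factor in $[e^{-\eta},e^\eta]$.

\emph{The change in $a_i$.} We claim that $A'_\ell\le e^\eta A_\ell+\zeta_\ell$ for a
nonnegative vector $\zeta_\ell$ with $\|\zeta_\ell\|_1\le\delta$. At level $J$, take
$\zeta_J=\frac1p\sum_z|\mu'_z-\mu_z|G'_z$. If the claim holds at level $\ell$, the
properties of $t_\ell$ give
\[
t_\ell(A'_\ell,b'_\ell)\le t_\ell(e^\eta A_\ell+\zeta_\ell,\,e^\eta b_\ell)
\le e^\eta t_\ell(A_\ell,b_\ell)+\zeta_\ell ,
\]
so we may take $\zeta_{\ell-1}=\zeta_\ell P_\ell$. By~\eqref{eq:b}, we have
$\delta/b'_\ell(v)\le\delta B_\ell/T_\ell\le\eta$. Hence
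$a_i'\le e^{2\eta}a_i+\eta\le e^{3\eta}a_i$. By symmetry,
$|\log a_i-\log a'_i|\le3\eta$.

\emph{The change in $\xi_i$.} Write $b=b_\ell(v)$ and $b'=b'_\ell(v)$. The formula for
$D_i$ in Lemma~\ref{lem:parts}, together with Lemma~\ref{lem:ratio}, gives
$|D_i-D'_i|\le(e^\eta-1)b/2$. So
\[
|\xi_i-\xi'_i|\le\frac{|D_i-D'_i|}{b}+|\xi_i'|\,\Big|\frac{b'}b-1\Big|
\le e^\eta-1\le2\eta .
\]

\emph{The change in the stopping probability.} Write $h=h_\ell$ and
$\omega=\omega_\ell$. Differentiation gives
\[
a\,\partial_ah=\Big[2h+\frac{2(a-1)}{(a-1+\omega)(a+\xi)}\Big]
-\Big[\frac{a\,h}{a-1+\omega}+\frac{a\,h}{a+\xi}\Big],\qquad
\partial_\xi h=-\frac{h}{a+\xi}.
\]
For $a\ge1$ and $|\xi|\le1/2$, the first bracket lies in $[0,2h+2/\omega]$ and the second
in $[0,3h]$. Also $|\partial_\xi h|\le2h$. Thus $\log(h+1/\omega)$ is $3$-Lipschitz in
$\log a$ and $2$-Lipschitz in $\xi$. Between $S$ and $S'$ it changes by at most
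$13\eta\le1$, and so
\begin{equation}\label{eq:h}
|h_\ell(a_i,\xi_i)-h_\ell(a'_i,\xi'_i)|
\le26\eta\,\big(h_\ell(a_i,\xi_i)+1/\omega_\ell\big).
\end{equation}

\emph{Coupling.} Couple the two walks so that they start at the same node with
probability at least $e^{-\eta}\ge1-\eta$. While they are together, use the same uniform
variable for the two stopping decisions and the same draw from $P_\ell$.
By~\eqref{eq:h}, the probability that they separate at level $\ell$ is at most
\[
26\eta\,\big(\Pr[\text{the walk for $S$ stops at level }\ell]+1/\omega_\ell\big).
\]
The stopping events are disjoint. So the outputs differ with probability at most
$\eta+26\eta(1+\Gamma)\le53\,\Gamma\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm is $\epsilon$-optimal by Lemma~\ref{lem:fair}. Since
$\rho_\ell|V_\ell|=O(2^{\ell(d-q)})$, the bound of Lemma~\ref{lem:stab} is
\[
O\Big(\frac{\delta\,\Gamma^2}{\epsilon}\sum_{\ell=0}^J\omega_\ell^2\,2^{\ell(d-q)}\Big),
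\]
with a constant that depends only on $d,p,q$.
\begin{itemize}
\item If $d>q$, then $\Gamma=O(1)$ and the sum is
$2^{J(d-q)}\sum_\ell2^{-(J-\ell)(d-q)/2}=O(\epsilon^{1-d/q})$.
\item If $d<q$, then $\Gamma=O(1)$ and the sum is $\sum_\ell2^{-\ell(q-d)/2}=O(1)$.
\item If $d=q$, then $\Gamma$ and the sum both equal $J+1=O(\log(1/\epsilon))$.
\end{itemize}
Finally, for neighbors in $\calS_n$, at most two of the $\mu_z$ change, each by at most
$2/n$ in $\|\cdot\|_1$. So $\delta\le4/n$.
\end{proof}

\section{Conclusion and future directions}

We determined how stable a fair repair of nearly minimal distortion can be. For squared
distortion, the trade-off that Huang and Vishnoi obtained for constrained learning
carries over to the repair of a single score or feature. From dimension three onward it
is replaced by $\epsilon^{-d/2}/n$. Neither a weaker statistical rate nor a regularized
downstream learner removes the dependence on dimension.

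Three questions remain. We do not know whether any logarithm is needed when $d=q$. For
the pipeline with the linear kernel and fixed $\lambda$, our results place the exponent
of $1/\epsilon$ between $(d-1)/2$ and $d/2$. Finally, our algorithm is defined through
nested integrals, and it would be useful to attain the same rate in time polynomial in
$N$ and $\Phi(\epsilon)$.

\appendix

\section{Proof of Theorem~\ref{thm:pipe}}\label{app:pipe}

We construct data on which a nearly optimal repair must encode the label of a typical
group-$1$ point in its repaired features. The pipeline then fits arbitrary labels, which
a stable algorithm cannot do. Let $e_d$ be the last coordinate vector.

\begin{lemma}\label{lem:gadget}
In the setting of Theorem~\ref{thm:pipe}, let $\kappa\le1$. Suppose that $h>0$, points
$x_1,\dots,x_M$ and a function $f_0\in\calF$ satisfy the following for both signs.
\begin{enumerate}
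\item $x_j\pm2he_d\in\calX$, and $\|x_j-x_{j'}\pm2he_d\|^2\ge4h^2+400\epsilon$ for
$j\ne j'$.
\item $f_0(x_j\pm he_d)=\pm1$, $\|f_0\|_k\le4$, and $f_0$ is
$1/(16\sqrt\epsilon)$-Lipschitz on $\calX$.
\end{enumerate}
Then $\pipe_n\ge\frac14\min\{1,M/n\}$.
\end{lemma}

\begin{proof}
By discarding points, we may assume $M\le n$. Write $n=\sum_jm_j$ with integers
$1\le m_j\le m:=\lceil n/M\rceil$. For $y\in\{-1,1\}^M$, let $S_y$ contain, for every $j$,
$m_j$ copies of each of the samples
\[
(x_j,\,1,\,y_j)\qquad\text{and}\qquad(x_j+2hy_je_d,\,2,\,y_j).
\]
Sending both to their midpoint shows that $\OPT(S_y)\le h^2$.

For $z=1,2$, let $X_z$ be the features of a uniformly random sample of group $z$, and let
$j_z\in[M]$ be its index. By exact parity, the two repaired feature vectors have the same
law. We can therefore couple the two experiments so that they produce the same repaired
vector $U$. Put $\bar X=(X_1+X_2)/2$. The parallelogram identity and condition~1 give
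\begin{align*}
h^2+\epsilon&\ge\tfrac12\E\|X_1-U\|^2+\tfrac12\E\|X_2-U\|^2\\
&=\tfrac14\E\|X_1-X_2\|^2+\E\|U-\bar X\|^2\\
&\ge h^2+100\epsilon\Pr[j_1\ne j_2]+\E\|U-\bar X\|^2 .
\end{align*}
So $\Pr[j_1\ne j_2]\le1/100$ and $\E\|U-\bar X\|\le\sqrt\epsilon$.

If $j_1=j_2$, then $f_0(\bar X)$ is the common label of the two samples. The hinge loss of
$f_0$ at $U$ is then at most $\|U-\bar X\|/(16\sqrt\epsilon)$. In every case it is at most
$5$. Hence the objective of Program~\eqref{eq:learn} at $f_0$ is at most
$\frac1{16}+\frac1{20}+16\lambda\le\frac14$. Group $1$ is half of the training set, so the
minimizer satisfies
\begin{equation}\label{eq:fit}
\sum_j\frac{m_j}n\,\calL_{S_y}(x_j,1,y_j)\le\frac12\qquad\text{for all }y .
\end{equation}

Now let $y'$ be $y$ with coordinate $j$ flipped. The sets $S_y$ and $S_{y'}$ are joined by
at most $2m$ replacements within $\calS_n$. Since $L(t,1)+L(t,-1)\ge2$ for all $t$,
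\[
\calL_{S_y}(x_j,1,y_j)+\calL_{S_{y'}}(x_j,1,y'_j)\ge2-2m\pipe_n .
\]
For uniformly random $y$, the left side of~\eqref{eq:fit} therefore has expectation at
least $1-m\pipe_n$. Thus $\pipe_n\ge1/(2m)\ge M/(4n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pipe}]
For part~1, take $h=1/4$ and $f_0(u)=4u_d$. Let the $x_j$ form a maximal
$20\sqrt\epsilon$-separated subset of the ball of radius $1/2$ centered at the origin of
$e_d^\perp$. Comparing volumes gives $M\ge(40\sqrt\epsilon)^{-(d-1)}\ge3^{d-1}$.
Condition~1 of Lemma~\ref{lem:gadget} holds by orthogonality. Condition~2 holds because
$4\le1/(16\sqrt\epsilon)$.

For part~2, take $h=32\sqrt\epsilon\le1/4$ and
\[
k(u,v)=\cos\frac{\pi(u_d-v_d)}{2h},\qquad f_0(u)=\sin\frac{\pi u_d}{2h}.
\]
The kernel has feature map $(\cos\frac{\pi u_d}{2h},\sin\frac{\pi u_d}{2h})$, so
$\kappa=\|f_0\|_k=1$. The Lipschitz constant of $f_0$ is $\pi/(64\sqrt\epsilon)$. Let the
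$x_j$ be the points of $8h\mathbb Z^d$ whose coordinates are all at most $1/(2\sqrt d)$ in
absolute value. There are at least $(16h\sqrt d)^{-d}=(2^{18}d\epsilon)^{-d/2}$ of them.
They satisfy $f_0(x_j\pm he_d)=\pm1$, and $\|x_j-x_{j'}\pm2he_d\|\ge6h$ for $j\ne j'$. So
Lemma~\ref{lem:gadget} applies again.
\end{proof}

\section{Details of Remark~\ref{rem:sinkhorn}}\label{app:sinkhorn}

The entropic repair with parameter $\tau>0$ computes the coupling $\Pi$ of $\mu_1$ and
$\mu_2$ that minimizes
\[
\int|x-x'|^2\,d\Pi+\tau\,\mathrm{KL}(\Pi\,\|\,\mu_1\otimes\mu_2).
\]
Under $\Pi$, the conditional probability of $x'$ given $x$ is proportional to
$\mu_2(x')\,e^{(\varphi(x')-|x-x'|^2)/\tau}$ for a potential $\varphi$. This formula is the
standard extension to all $x\in\calX$; see~\cite{luise,divol}. A point $x$ of group $1$ is
sent to $(x+x')/2$, and group $2$ is treated symmetrically.

We first bound $\tau$. Let both groups be uniform on the same two points at distance
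$\min\{\sqrt\tau,2\}$, so that $\OPT=0$. Under $\Pi$ we have $x\ne x'$ with probability at
least $1/(1+e)$. The cost is therefore at least $\min\{\tau,4\}/(4(1+e))$. For
$\epsilon\le1/4$, it follows that $\epsilon$-optimality forces $\tau\le15\epsilon$.

Now let both groups have $n/2$ samples at each of $-1$ and $1$. Let $\varrho(x)$ be the odds
of $x'=1$ against $x'=-1$ given $x$. The formula above shows that
$\varrho(0)=e^{4/\tau}\varrho(-1)$ for any positive weights on these two points. By symmetry,
$\varrho(0)=1$. Move one sample of group $2$ from $-1$ to $1$. The marginal constraints now
force $\Pi(-1,1)\ge1/n$, so $\varrho(-1)\ge2/n$. If $n\le e^{1/(4\epsilon)}\le e^{4/\tau}$,
this gives $\varrho(0)\ge2$. The probability that the point $0$ is sent to $1/2$ has thus
risen from $1/2$ to at least $2/3$, and $\beta_n\ge1/6$.

\end{document}
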